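# Splitting CNFs of treewidth $k$ into OBDDs of bounded width takes $\Theta(k^2)$ parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razgon proved that a CNF of bounded primal treewidth, with boundedly many occurrences of each variable, is a conjunction of two OBDDs of bounded width. We remove the restriction on occurrences and ask how many OBDDs are needed for treewidth $k$ if their width may depend on $k$ only. We show that the answer is $\Theta(k^2)$.

For the upper bound, $\binom{k+1}{2}+1$ OBDDs suffice. For the lower bound, $k^2/250000$ OBDDs do not suffice, whatever bound on the width is chosen. The lower bound does not assume monotonicity. It holds for all nondeterministic oblivious branching programs of bounded width made of that many read-once passes, each with its own variable order. The same two bounds locate the least $d$ for which the clique preserving $d$-pathwidth is bounded on graphs of treewidth $k$.

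In contrast, every CNF of treewidth $k$ has a deterministic oblivious branching program of bounded width that reads each variable at most $k+1$ times.

## 1 Introduction

### 1.1 Statement of results

A branching program with repetitions can evaluate a CNF by splitting it into parts and making one read-once pass for each part. Razgon [13] showed that two parts are enough when both the primal treewidth and the number of occurrences of each variable are bounded. Each part is then an OBDD of bounded width, and hence of linear size. His proof bounds a graph parameter, the clique preserving $d$-pathwidth $cpw_d$, for $d=2$.

For CNFs of bounded treewidth, the questions left open in [13] fix the number of parts and ask how large the parts must be. We ask the reverse question: *if the parts are to have bounded width, how many does treewidth $k$ require?* Let $s(k)$ be the least $d$ for which there is $w$ such that every CNF of primal treewidth at most $k$ is a conjunction of $d$ OBDDs of width at most $w$. Our main result is
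$$\frac{k^2}{250000}<s(k)\le\binom{k+1}{2}+1 .$$

In Section 3 we show that $cpw_d(G)<d^k$ for $d=\binom{k+1}{2}+1$ and every graph $G$ of treewidth at most $k$. In Section 4 we deduce the upper bound on $s(k)$. We also show that $k+1$ reads of each variable suffice for bounded width if the reads need not be arranged in passes.

In Section 5 we prove the lower bound, which is the main contribution. For all $d$ and $w$ we construct a monotone CNF of treewidth at most $500\sqrt d$ that has no nondeterministic $d$-IBDD of width $w$. A $d$-IBDD is an oblivious program made of $d$ read-once passes. It may use negative literals and carry information from one pass to the next.

The core of the proof is a game in which one player maintains $d$ forests of bounded height. His opponent remembers only $O(\sqrt d)$ vertices at a time, and forces a remembered set that is a chain in none of the forests.

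Our lower bound concerns width. It gives no superlinear bound on size and does not settle the conjecture of [13] on the growth of $d$-pathwidth.

### 1.2 Motivation

A CNF of small treewidth may have variables that occur in very many clauses. Our upper bound shows that such CNFs still have a linear-size representation by OBDDs. The lower bound shows that removing the degree assumption raises the number of bounded-width parts from two to the order of $k^2$.

The results also clarify two definitions of [13]. First, a graph of treewidth $k$ is a union of $k+1$ star forests [5], so $k+1$ subgraphs of pathwidth at most one cover its edges. Covering its cliques by subgraphs of bounded pathwidth requires quadratically many. Second, the lower bounds of [13] assume *separability*, meaning that every computation path can be cut into $d$ read-once pieces. For oblivious programs of bounded width, this assumption raises the necessary $d$ from at most $k+1$ to $\Theta(k^2)$.

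### 1.3 Related work

CNFs of treewidth $k$ require size $n^{\Omega(k)}$ in nondeterministic read-once programs [11], and in programs making a constant number of passes in the same order [12]. The lower bound of [13] allows different orders. It is for monotone programs, and its application to bounded treewidth rests on a conjecture. The IBDD model is studied in [2].

The finiteness of $s(k)$ follows from low treedepth colourings [10], with a superpolynomial bound. Our upper bounds adapt the method of Dvořák and Sereni [6], who cut the layers of a chordal graph periodically, in the manner of Baker [1], and recurse inside the layers. The distinction between passes and reads corresponds to that between global and folded covers, due to Knauer and Ueckerdt [9].

For the lower bound, the use of universal graphs of bounded treewidth in Ramsey arguments follows [5]. The names of the players come from on-line Ramsey theory. Ramsey arguments against bounded-width programs go back to [3], and the Hales–Jewett theorem is applied to bounded communication in [4]. To our knowledge, the strategy of Appendix A and the quadratic lower bound are new.

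### 1.4 Structure of the paper

Section 2 fixes the terminology. Section 3 proves the upper bound for graphs and Section 4 the upper bounds for CNFs. Section 5 proves the lower bound and ends with open questions. Two of its auxiliary statements are proved in the appendices.

## 2 Preliminaries

### 2.1 Models of Boolean functions

The *primal graph* of a CNF joins two variables if they occur in a common clause. The treewidth and pathwidth of a CNF are those of its primal graph.

**Definition 1 (Oblivious programs).** An *oblivious program* with query sequence $x_1,\dots,x_\ell$ is a DAG with levels $0,\dots,\ell$. Each edge goes from some level $i-1$ to level $i$ and is labelled with a literal of $x_i$. There is a source at level $0$ and an accepting node at level $\ell$. An assignment is accepted if it satisfies all labels on some path between these two nodes.

The *width* is the largest size of a level. The program is *deterministic* if every node outside the last level has exactly one outgoing edge for each of the two literals.

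**Definition 2 (IBDDs and OBDDs).** A *nondeterministic $d$-IBDD* is an oblivious program whose query sequence is a concatenation of $d$ permutations of the variables, called *layers*. An *OBDD* is a deterministic $1$-IBDD.

Dummy queries do not change the width. Hence Definition 2 covers every query sequence that can be cut into $d$ read-once pieces. Chaining $d$ OBDDs of width at most $w$ gives a nondeterministic $d$-IBDD of width at most $w$ for their conjunction.

We use the following standard facts; for the second, see [7].

**Proposition 1.**

1. If the assignments to each prefix of a variable order produce at most $w$ subfunctions of $f$, then $f$ has an OBDD of width at most $w$.
2. A CNF of pathwidth less than $h$ has an OBDD of width at most $2^h+1$.

### 2.2 Graphs and their structural parameters

We write $pw(G)$ for the pathwidth of $G$. In a rooted forest, two vertices are *comparable* if one is an ancestor of the other. A *chain* is a set of pairwise comparable vertices, and the *height* is the largest size of a chain.

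**Definition 3 ([13]).** The *clique preserving $d$-pathwidth* $cpw_d(G)$ is the least $p$ such that $G$ has $d$ subgraphs of pathwidth at most $p$, with every complete subgraph of $G$ contained in one of them.

**Definition 4 (Schemes).** A *$k$-scheme* is a rooted tree with a set $L(v)$ of at most $k$ vertices assigned to each vertex $v$. The set of the root is empty, and $L(v)\subseteq L(u)\cup\{u\}$ whenever $u$ is the parent of $v$. We write $L[v]=L(v)\cup\{v\}$.

The sets $L[v]$ form a tree decomposition of width at most $k$. Conversely, a rooted tree decomposition can be refined so that each bag introduces exactly one new vertex. Since every clique lies in a bag, we obtain the following.

**Proposition 2.** For a graph $G$ of treewidth at most $k$ there is a $k$-scheme on $V(G)$ in which every clique of $G$ is contained in some $L[v]$.

We need three known facts about pathwidth.

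**Proposition 3.** If the ends of every edge of $G$ are comparable in a rooted forest of height at most $h$, then $pw(G)<h$.

**Proposition 4.** Let $H_1,H_2,H_3$ be disjoint connected subgraphs of $G$ of pathwidth at least $p$. If any two are joined by a path avoiding the third, then $pw(G)>p$.

**Proposition 5.** Every ordering of $V(G)$ has a prefix joined to its complement by a matching of size at least $pw(G)/2$.

For Proposition 3, list the root-to-leaf paths in depth-first order. For Proposition 4, a path decomposition of width $p$ would have a bag inside each $H_i$, and the middle one of these bags would separate the other two subgraphs. Proposition 5 follows from Theorem 5 of [12] and is stated in this form in [13].

## 3 An upper bound on clique preserving pathwidth

We divide a $k$-scheme, $k\ge1$, into subtrees called *phases*, working from the root down. The root starts a phase. If the parent of $v$ lies in a phase $P$, then $v$ starts a new phase when $L(v)\subseteq P$, and joins $P$ otherwise.

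For a phase $P$ not containing the root, let $z(P)$ be the parent of its top vertex and let $P^-$ be the phase of $z(P)$. The root phase has *number* $0$, and the number of $P$ exceeds that of $P^-$ by one. For $v\in P$ put $L_P(v)=L(v)\cap P$. The definition gives two properties.

* **(P1)** The set $L(v)\setminus P$ can only shrink as $v$ moves down $P$, and it is nonempty unless $v$ is the top of $P$. Hence $P$ with the sets $L_P(v)$ is a $(k-1)$-scheme.
* **(P2)** If $P$ is not the root phase, $v\in P$ and $z=z(P)$, then $L(v)\setminus P\subseteq L_{P^-}(z)\cup\{z\}$.

The plan is to build $d$ forests in each phase by induction, and to link all but one of them to the previous phase. The exception rotates, which bounds the heights.

**Lemma 1.** For every $d\ge1$ and every $k$-scheme there are rooted forests $F_1,\dots,F_d$ on its vertex set, of height at most $d^k$, with the following property.

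Suppose that $|L(x)|\le\ell$ for every $x$ on the path from the root to $v$. Let $u\in L(v)$, and suppose that exactly $a$ members of $L(v)$ lie above $u$ in the scheme. Then $u$ is an ancestor of $v$ in all but at most $\ell-a$ of the forests.

**Proof.** For $k=0$ take edgeless forests. For $k\ge1$ apply induction to every phase. For each non-root phase $P$ and each $c$ not congruent to its number modulo $d$, make the roots of the $c$-th forest of $P$ children of $z(P)$. A chain of the resulting forest $F_c$ meets at most $d$ phases, so the height is at most $d^k$.

Let $P$ be the phase of $v$. Suppose first that $u\in P$, and put $j=|L(v)\setminus P|$. By (P1), $|L_P(x)|\le\ell-j$ along the path in $P$ leading to $v$. Exactly $a-j$ members of $L_P(v)$ lie above $u$. Induction gives at most $\ell-a$ exceptions.

Now let $u\notin P$ and $z=z(P)$. The vertex $z$ is an ancestor of $v$ in all forests but one. This settles the case $u=z$, because $a<\ell$.

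Otherwise, by (P2), $L_{P^-}(z)$ contains $u$ and the $a$ members of $L(v)$ above it. In particular, $z$ is not the top of $P^-$. By (P1), $|L_{P^-}(x)|\le\ell-1$ along the path in $P^-$ leading to $z$. So $u$ is an ancestor of $z$ with at most $\ell-1-a$ exceptions, and an ancestor of $v$ with at most $\ell-a$. $\blacksquare$

**Theorem 1.** If $G$ has treewidth at most $k$ and $d=\binom{k+1}{2}+1$, then $cpw_d(G)<d^k$.

**Proof.** Apply Lemma 1, with $\ell=k$, to the scheme of Proposition 2. A set $L[v]$ fails to be a chain in at most $\sum_{a=0}^{k-1}(k-a)=d-1$ forests. So every clique is a chain in some $F_c$. Let $G_c$ be the spanning subgraph whose edges are those with ends comparable in $F_c$, and apply Proposition 3. $\blacksquare$

**Example 1.** Take a rooted tree and let $L(v)$ consist of the parent of $v$. Every phase is a single vertex and $d=2$. The construction colours the levels of edges alternately, which recovers the decomposition of a tree in [13].

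## 4 Bounded treewidth CNFs and programs of bounded width

**Theorem 2.** Let $d=\binom{k+1}{2}+1$. Every CNF of treewidth at most $k$ is a conjunction of $d$ OBDDs of width at most $2^{d^k}+1$.

**Proof.** The variables of a clause form a clique of the primal graph. Assign each clause to a subgraph from Theorem 1 that contains its clique, and apply Proposition 1 to each of the resulting $d$ CNFs. $\blacksquare$

If the reads need not form passes, one forest may contain several copies of a variable. A single spare copy at each level of the recursion then suffices to restart the forests in turn.

**Theorem 3.** Every CNF of treewidth at most $k$ has a deterministic oblivious program of width at most $2^{(k+1)!}+1$ that queries each variable at most $k+1$ times.

**Proof.** We claim that for every $r\ge1$ and every $k$-scheme there are disjoint rooted forests $F_1,\dots,F_r$, with nodes labelled by vertices of the scheme, such that:

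1. each forest has height at most $(r+k)!/r!$;
2. each vertex labels at most $r+k$ nodes in total;
3. for every $v$ and $c$ there is a node $v_c\in F_c$ labelled $v$ such that each member of $L(v)$ labels an ancestor of $v_c$.

For $k=0$ take $r$ isolated copies of every vertex. For $k\ge1$ apply induction, with $r+1$ in place of $r$, to every phase $P$. This gives forests $F^P_0,\dots,F^P_r$ and nodes $v_0,\dots,v_r$ for each $v\in P$.

Let $F_c$ consist of all the $F_c^P$, together with $F_0^P$ for those $P$ whose number is congruent to $c$ modulo $r$. For a non-root phase $P$, $z=z(P)$ and $1\le c\le r$, we attach the roots of $F_c^P$ as follows. They become children of $z_0$ if the number of $P^-$ is congruent to $c$, and children of $z_c$ otherwise. The roots of $F_0^P$ remain roots.

When the number of $P$ is congruent to $c$, nothing is attached below $F_c^P$ or above $F_0^P$. So a chain meets at most $r+1$ phases, which gives property 1. Property 2 holds because $(r+1)+(k-1)=r+k$. Property 3 follows from (P2). This proves the claim.

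Apply the claim with $r=1$ to a scheme for the primal graph. For each clause choose $v$ such that $L[v]$ contains its variables, and replace them by copies among $v_1$ and its ancestors. The new CNF has pathwidth less than $(k+1)!$. Take its OBDD from Proposition 1 and replace every copy by the original variable. $\blacksquare$

## 5 A quadratic lower bound on the number of passes

**Theorem 4.** Let $d,w\ge1$ be integers.

1. There is a graph $G$ of treewidth at most $500\sqrt d$ with $cpw_d(G)>w$.
2. There is a monotone CNF of treewidth at most $500\sqrt d$ that has no nondeterministic $d$-IBDD of width at most $w$.

Together with Theorems 1 and 2, this answers our question.

**Corollary 1.** For $k\ge1$, each of the following numbers is greater than $k^2/250000$ and at most $\binom{k+1}{2}+1$:

* the number $s(k)$;
* the least $d$ for which CNFs of treewidth at most $k$ have nondeterministic $d$-IBDDs of bounded width;
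* the least $d$ for which $cpw_d$ is bounded on graphs of treewidth at most $k$.

The proof of Theorem 4 starts from a game. We pass from the game to partitions of the clauses, then to arbitrary conjunctions of OBDDs, and finally to IBDDs.

**Definition 5 (The forest game).** The game has $d$ colours and a height bound $h$. *Builder* creates vertices one at a time. For each new vertex and each colour $c$, *Painter* either declares the vertex a root or chooses any earlier vertex as its parent. The forest of each colour must have height at most $h$.

Builder *holds* each vertex from its creation until he chooses to *release* it. A released vertex is never held again. Builder wins when the set of held vertices is a chain in none of the $d$ forests.

**Theorem 5.** For all $d,h\ge1$, Builder can win in finitely many moves while never holding more than $476\sqrt d$ vertices.

The proof is in Appendix A. We now build a CNF that contains all possible plays of Builder.

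Put $K=\lfloor476\sqrt d\rfloor$. A *history* is a sequence $(L_1,\dots,L_i)$ of sets of size at most $K$, with $L_1=\emptyset$ and $L_j\subseteq L_{j-1}\cup\{j-1\}$. The set $L_j$ records the vertices held just before vertex $j$ is created.

Define a $K$-scheme $U(t,m)$ as follows. The root has depth $1$ and history $(\emptyset)$. A vertex of depth less than $t$ has $m$ children, called *twins*, for each one-step extension of its history. If $v$ has history $(L_1,\dots,L_i)$, then $L(v)$ consists of its ancestors at the depths in $L_i$. Let
$$\psi(t,m)=\bigwedge_{v}\Big(e_v\vee\bigvee_{u\in L[v]}u\Big),$$
where the $e_v$ are new variables, playing the role of the padding in [13]. This CNF has treewidth at most $K+1\le500\sqrt d$.

**Lemma 2.** For every integer $p\ge0$ there are $t,m$ such that every $d$-colouring of the clauses of $\psi(t,m)$ has a colour class of pathwidth greater than $p$.

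**Proof.** Fix the strategy of Theorem 5 for $h=p+1$. Painter has finitely many options at each move. By König's lemma, there is $t$ such that the strategy always creates fewer than $t$ vertices. Let $N$ be the number of histories of length at most $t$, and put $m=2d^N+1$.

Suppose that all colour classes have pathwidth at most $p$. Give each vertex the colour of its clause. We prune the tree from the leaves up, so that colour depends only on history. Once this holds in the subtree of each of $m$ twins, three of them have the same map from histories to colours, and we keep only these three. The result is a copy $U$ of $U(t,3)$.

Let $G_c$ be the graph on $U$ obtained by making $L[v]$ a clique for every $v$ of colour $c$. Then $pw(G_c)\le p$. Let $H_c(u)$ be the component of $u$ in the subgraph of $G_c$ induced by $u$ and its descendants. Write $u\prec_c v$ if $v\ne u$ and $v\in H_c(u)$.

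If $u\prec_c v$, then $H_c(v)\subseteq H_c(u)$. If $u,u'\prec_c v$ and $u$ is above $u'$, then $H_c(u')$ meets $H_c(u)$ and so lies in it. Thus $\prec_c$ is the ancestor relation of a forest.

We claim that $u\prec_c v$ implies $pw(H_c(u))>pw(H_c(v))$. Let $v=v_1,v_2,v_3$ be twins. Map the subtrees of the other two twins onto that of $v_i$ by history-preserving isomorphisms, and fix all other vertices. This map preserves the edges of $G_c$. It sends a path from $u$ to $v$ in $H_c(u)$ to a walk from $u$ to $v_i$ in $H_c(u)$ that avoids the other two subtrees. Proposition 4, applied to the three isomorphic graphs $H_c(v_i)$, proves the claim. Hence each forest has height at most $p+1$.

Painter can therefore play as follows. He descends in $U$ according to the history of the play and copies the relations $\prec_c$. Builder wins with some held set $Y$. The last vertex reached has a child $v$ with $L(v)=Y$. If $c$ is the colour of $v$, then $Y$ is a clique of $G_c$ lying on a root-to-leaf path. So $Y$ is a $\prec_c$-chain, a contradiction. $\blacksquare$

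The OBDDs in a conjunction need not represent sets of clauses. The next lemma shows that, for padded CNFs of bounded clause size, this freedom does not help at bounded width.

**Lemma 3.** Let $\psi$ be a monotone CNF whose clauses have size at most $r$. Suppose that each clause has a variable occurring in no other clause. If $\psi$ is a conjunction of $d$ OBDDs of width at most $w$, then its clauses can be partitioned into $d$ classes of pathwidth at most $2(2r+1)w$.

**Proof.** Identify an assignment with its set of false variables. Each clause $C$ is then a falsifying assignment. Put it in the class of an OBDD that rejects it.

Consider an OBDD $Z$ whose class has pathwidth $p$. By Proposition 5, some prefix $Q$ of its order is crossed by a matching of at least $p/2$ edges $x_iy_i$ of the primal graph of the class, with $x_i\in Q$ and $y_i\notin Q$. Choose a clause $C_i$ of the class containing $x_i$ and $y_i$.

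For $i\ne j$, draw an arc from $i$ to $j$ if $C_i$ meets $\{x_j,y_j\}$. The out-degrees are at most $r$. So there is a set $I$ of at least $p/(2(2r+1))$ indices that spans no arc.

Suppose that $|I|>w$. Then for two distinct $i,j\in I$, the assignments $C_i$ and $C_j$ reach the same node after $Q$ is read. Thus $Z$ rejects $Y=(C_j\cap Q)\cup(C_i\setminus Q)$, and $Y$ must contain a clause. Because of the private variables, this clause is $C_i$ or $C_j$. But $x_i\notin Y$ and $y_j\notin Y$, a contradiction. Hence $|I|\le w$. $\blacksquare$

It remains to remove the communication between layers. Let $f^N$ be the conjunction of $N$ copies of $f$ on disjoint sets of variables. The following lemma is proved in Appendix B.

**Lemma 4.** For every satisfiable Boolean function $f$ and all $d,w\ge1$ there is $N$ with the following property. If $f^N$ has a nondeterministic $d$-IBDD of width at most $w$, then $f$ is a conjunction of $d$ OBDDs of width at most $2^{2w^2}$.

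**Proof of Theorem 4.** Take the CNF $\psi$ of Lemma 2 for $p=2(2K+5)2^{2w^2}$. A clique preserving cover of its primal graph $G$ induces a colouring of the clauses. Hence $cpw_d(G)>p\ge w$.

By Lemma 3 with $r=K+2$, the CNF $\psi$ is not a conjunction of $d$ OBDDs of width at most $2^{2w^2}$. By Lemma 4, some $\psi^N$ has no nondeterministic $d$-IBDD of width at most $w$. Its treewidth equals that of $\psi$. $\blacksquare$

We close with two questions.

**Open Question 1.** Is the number $k+1$ of reads in Theorem 3 optimal for bounded width?

**Open Question 2.** How many OBDDs are needed for CNFs of treewidth $k$ on $n$ variables if each may have size $f(k)n^{O(1)}$?

## A Proof of Theorem 5

We write $u\parallel_c v$ if $u$ and $v$ are incomparable in the forest of colour $c$, and $[u\parallel_c v]$ for the indicator of this event. The *distance* between two vertices is the number of colours in which they are incomparable.

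Builder can dispose of one colour with two vertices. He holds $u$ and creates $v$. If $u$ is an ancestor of $v$ in that colour, he releases $u$ and repeats with $v$. The height bound eventually forces an incomparable pair. This gives a win with $2d$ vertices. To reach $O(\sqrt d)$, we make one pair dispose of many colours.

**Theorem 6.** Let $D\ge1$ be an integer and let $d\ge3072D^2$. From any position, Builder can force two new, simultaneously held vertices at distance at least $D$, while holding at most $1536D$ new vertices at a time.

**Proof of Theorem 5.** Suppose that the held set is still a chain in $d'\ge1$ colours. Builder considers only these colours and puts
$$D=\max\{1,\lfloor\sqrt{d'/3072}\rfloor\}\ge\sqrt{d'}/112 .$$
He obtains a pair incomparable in at least $D$ of them. He uses Theorem 6 if $d'\ge3072$, and the simple strategy otherwise. This needs at most $28\sqrt d$ additional held vertices. He keeps the pair and releases the other new vertices.

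Each pair reduces $\sqrt{d'}$ by at least $D/(2\sqrt{d'})\ge1/224$. So at most $224\sqrt d$ pairs are kept, and Builder never holds more than $448\sqrt d+28\sqrt d$ vertices. $\blacksquare$

In the proof of Theorem 6, Builder stops as soon as the required pair appears. We may therefore assume:

> $(*)$ Any two simultaneously held new vertices have distance at most $D-1$.

We work with weighted sequences of new vertices, called blocks. The value of a block certifies that every later vertex is far from the block on average. Put
$$\mu_i=\tfrac14\left(\tfrac34\right)^{i-1},\qquad \sigma_s=\sum_{i=1}^s\mu_i<1 .$$
For a set $S$ of colours, put
$$\delta_S(u;x,y)=48\sum_{c\in S}\big([u\parallel_c x]+[u\parallel_c y]\big).$$

**Definition 6 (Blocks).** A *block* $A$ is a sequence $(a_1,\dots,a_m)$ of $m\ge2$ vertices, listed from oldest to youngest, together with pairwise disjoint colour sets $S_1,\dots,S_m$, where $S_{m-1}=S_m=\emptyset$. Its *palette* is $\bigcup_iS_i$, and its *value* is
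$$val(A)=\sum_{i=1}^{m-2}\mu_i\,\delta_{S_i}(a_i;a_{i+1},a_{i+2}).$$
It has *rank* $n$ if $m\le n+2$ and $val(A)\ge n$. A block may have several ranks.

To *prune* a block, delete from each $S_i$ the colours that contribute nothing to the value. By $(*)$, a pruned held block has $|S_i|\le2D-2$ for all $i$.

Let $B=(b_1,b_2,\dots)$ be a block and let $u$ be older than $b_1$. Prepending $u$, with a colour set $S$ disjoint from the palette of $B$, gives a block of value
$$\tfrac14\,\delta_S(u;b_1,b_2)+\tfrac34\,val(B).\tag{1}$$

**Lemma 5.** If $x$ and $y$ are younger than $a_{i+2}$, then
$$\mu_i\,\delta_{S_i}(a_i;a_{i+1},a_{i+2})\le\sum_{l=i}^{i+2}\mu_l\,\delta_{S_i}(a_l;x,y).$$

**Proof.** It is enough to show, for each colour $c$ and each $z\in\{x,y\}$, that
$$\frac{\mu_i}{2}\big([a_i\parallel_c a_{i+1}]+[a_i\parallel_c a_{i+2}]\big)\le\sum_{l=i}^{i+2}\mu_l\,[a_l\parallel_c z].$$
This is clear if $a_i\parallel_c z$. Otherwise $a_i$ is an ancestor of $z$. The ancestors of $z$ form a chain, so any of $a_{i+1},a_{i+2}$ that is incomparable with $a_i$ is incomparable with $z$. Finally, $\mu_{i+1}\ge\mu_{i+2}\ge\mu_i/2$. $\blacksquare$

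To improve a block $A$, Builder constructs a second block $B$ of the same rank on a disjoint palette. By Lemma 5, some vertex of $A$ can be prepended to $B$ without taking the value below this rank. If the leading vertices of the two blocks are also incomparable in a further colour, the rank increases. Otherwise Builder replaces $A$ by $B$ and tries again. The height bound forces eventual success.

Holding all of $A$ while constructing $B$ would be too expensive. Builder therefore releases the young end of $A$ as $B$ improves. Lemma 5 then no longer protects the last two remaining colour sets, so the recursive call *watches* these colours. Painter may change the situation in a watched colour, but every such colour earns Builder an extra unit of rank. In the next lemma, $W$ is the set of watched colours and $X$ is a set of forbidden colours.

**Lemma 6.** Let $n\ge0$ and let $A$ be a held block of rank $n$. Let $X$ and $W$ be disjoint colour sets that avoid its palette and satisfy $|X\cup W|+32Dn<d$. Assuming $(*)$, Builder can reach, in finitely many moves, a held block $A^*$ and a set $M^*\subseteq W$ such that:

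* **(a)** $A^*$ has rank $n+1+|M^*|$ and length at most $n+3$. Its vertices belong to $A$ or are created during the procedure.
* **(b)** The palette of $A^*$ avoids $X\cup(W\setminus M^*)$.
* **(c)** In each colour of $W\setminus M^*$, the first two vertices of $A$ and the first two of $A^*$ all have the same ancestors among the vertices older than the first vertex of $A$.

Of the vertices of $A$ and those created during the procedure, Builder holds at most $16n+4$ at a time, and only those of $A^*$ at the end. He releases no other vertex.

**Proof.** We use induction on $n$. For $n=0$ the procedure below makes no recursive call.

Prune $A$. Its palette now has at most $2Dn$ colours, so there is a colour $c^*$ outside this palette and outside $X\cup W$.

*The procedure.* Builder plays in rounds. A round starts with a pruned block $(a_1,\dots,a_m)$ of rank $n$, whose sets $S_1,\dots,S_m$ avoid $X\cup W\cup\{c^*\}$. In the first round this block is $A$. Builder creates two vertices, which form a block $B$ of rank $0$. He sets $s=m$ and $g=n$.

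During the round he holds $a_1,\dots,a_s$ and a block $B=(b_1,b_2,\dots)$ of younger vertices. The block $B$ has rank $n-g$ and length at most $n+2$. Its palette avoids the current set
$$Y=X\cup W\cup\{c^*\}\cup S_1\cup\dots\cup S_s .$$
He repeats the following steps.

1. **Test.** Let $M$ be the set of $c\in W\cup\{c^*\}$ such that $a_i\parallel_c b_j$ for some $i,j\in\{1,2\}$. For $l\le s$ put
$$e_l=\delta_{S_1\cup\dots\cup S_l}(a_l;b_1,b_2),\qquad f_l=\delta_M(a_l;b_1,b_2).$$
The test succeeds, and the procedure stops, if some $l\le s$ satisfies
$$e_l+f_l\ge n+3g+4+4|M|.\tag{2}$$

2. **Restart.** If $g\le0$, release $a_1,\dots,a_s$, prune $B$, and start a new round with $B$ as the block of rank $n$.

3. **Shrink.** Otherwise, while $s>16g$, release $a_s$ and decrease $s$ by one.

4. **Recurse.** Apply the lemma to $B$, with rank $n-g$, watched set $W'=S_{s-1}\cup S_s$ and forbidden set $X'=Y\setminus W'$. Let $B^*$ and $M'$ be the result. Replace $B$ by $B^*$, delete $M'$ from $S_{s-1}$ and $S_s$, and decrease $g$ by $1+|M'|$. Return to Step 1.

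The recursive call is legitimate. Indeed, $g\ge1$ and
$$|Y|\le|X\cup W|+1+16g(2D-2)\le|X\cup W|+32Dg ,$$
so $|Y|+32D(n-g)<d$. Properties (a) and (b) of the call preserve the stated properties of $B$.

Builder holds at most $n+4$ of the vertices in question at the start of a round. During a call he holds at most $16g+16(n-g)+4=16n+4$.

*A successful test gives the required block.* Suppose that (2) holds for $l$. Let $M_l$ be the set of colours in $W\setminus M$ in which $a_l$ is incomparable with both $b_1$ and $b_2$. Form $A^*$ by prepending $a_l$ to $B$, with colour set $S_1\cup\dots\cup S_l\cup M\cup M_l$. Release the other $a_i$, and put $M^*=(M\cap W)\cup M_l$. By (1) and (2),
$$val(A^*)\ge\tfrac14\big(n+3g+4+4|M|+96|M_l|\big)+\tfrac34(n-g)\ge n+1+|M^*| .$$
This proves (a), and (b) holds by construction.

For (c), call a vertex *old* if it is older than the first vertex of the original block $A$. Two comparable vertices that are not old have the same old ancestors. The claim below shows that $M=\emptyset$ at every restart. So in a colour of $W\setminus M^*$, the vertices $a_1,a_2,b_1,b_2$ at the end of each round have the same old ancestors. In the last round, $a_l$ is comparable with $b_1$ or $b_2$ and has these old ancestors as well. This proves (c).

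*Termination.* A round makes at most $n$ calls, because $g$ decreases. At a restart $M=\emptyset$, so $a_1$ is an ancestor of $b_1$ in colour $c^*$. Hence there are at most $h$ rounds.

It remains to prove the following.

**Claim.** Whenever the test fails, $|M|\le\max\{g,0\}$.

Fix a round and define
$$\Phi=\sum_{i=1}^{s-2}\mu_i\,\delta_{S_i}(a_i;a_{i+1},a_{i+2})+\sum_{i=s-1}^{s}\ \sum_{l=i}^{s}\mu_l\,\delta_{S_i}(a_l;b_1,b_2),
\qquad \Lambda=n\sigma_s-\Phi .$$
Lemma 5 gives $\Phi\le\sum_{l\le s}\mu_le_l$. Write $g^-=\max\{0,-g\}$. We prove the claim together with the inequality
$$\Lambda\le1+g^-\tag{3}$$
by induction over the tests of the round. At the first test, $\Phi$ is the value of the starting block, so $\Lambda\le0$.

Suppose that (3) holds and the test fails. Every colour of $M$ contributes at least $48\mu_2=9$ to $\sum_{l\le s}\mu_lf_l$. Multiply the negation of (2) by $\mu_l$ and sum over $l\le s$. This gives
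$$9|M|<\Lambda+\sigma_s\,(3g+4+4|M|).$$
If $g\ge0$, we obtain $5|M|<3g+5$, and hence $|M|\le g$. If $g<0$, then $\sigma_s\ge\sigma_2=7/16$ gives $3g\sigma_s\le-g^-$. We obtain $5|M|<5$, and hence $M=\emptyset$. So the claim holds at this test.

Now suppose that $g\ge1$, so that Steps 3 and 4 follow. We bound their effect on $\Lambda$. Put $q=(3/4)^{16}<1/99$.

Consider Step 3. The failed test and $|M|\le g$ give $e_l-n<7g+4\le11g$ for every $l\le s$. These numbers $e_l$ do not change during the step. By Lemma 5 with $i=s-2$, releasing $a_s$ decreases $\Phi$ by at most $\mu_se_s$. It decreases $n\sigma_s$ by $n\mu_s$. So Step 3 increases $\Lambda$ by at most
$$11g\sum_{l>16g}\mu_l=11g\,q^g .$$

Consider Step 4. If $s<16g$, then no $a_i$ has been released in this round, because $g$ only decreases. In that case $W'=\emptyset$ and $\Phi$ does not change.

Otherwise $s=16g$. By property (c) of the call, every colour of $W'\setminus M'$ contributes the same amount to $\Phi$ before and after the call. A colour of $M'$ contributed at most
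$$96(\mu_{s-1}+\mu_s)=96\cdot\tfrac79\,q^g\le75\,q^g .$$
If $g_1$ is the new value of $g$, then $|M'|\le g+g_1^-$. So Step 4 increases $\Lambda$ by at most $75q^g(g+g_1^-)$.

Within a round, the calls are made at distinct positive values of $g$, and $g_1^-$ can be nonzero only after the last call. Summing all increases so far, at the next test we have
$$\Lambda\le86\sum_{j\ge1}jq^j+75q\,g_1^-=\frac{86\,q}{(1-q)^2}+75q\,g_1^-\le1+g_1^- .$$
This is (3) for that test, and it completes the proof of the claim and of the lemma. $\blacksquare$

**Proof of Theorem 6.** Builder creates a block of rank $0$. He then applies Lemma 6 with $X=W=\emptyset$ for $n=0,1,\dots,96D-1$. This is allowed because $32Dn<3072D^2\le d$. He holds at most $16n+4\le1536D$ new vertices.

If $(*)$ held throughout, he would obtain a held block of value at least $96D$. But under $(*)$, every held block has value at most $96(D-1)$. So $(*)$ fails at some moment, and this gives the required pair. $\blacksquare$

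## B Proof of Lemma 4

We use Ramsey's theorem and the Hales–Jewett theorem [8]. The latter states that for every finite alphabet $\Sigma$ and every number of colours, each colouring of $\Sigma^n$ with $n$ large enough has a monochromatic *line*. A line is obtained by fixing the coordinates outside a nonempty set $J$ and giving all coordinates in $J$ one common, arbitrary letter.

The plan is to give many copies of $f$ the same assignment, in such a way that the nodes between the layers can be fixed. We then check that each layer can be simulated by a read-once program.

**Proof of Lemma 4.** Write $x^i$ for the variable $x$ in copy $i$. Describe each query of the IBDD by two Boolean $w\times w$ transition matrices, one for each value of the variable. We take $N$ large enough for the following three selections.

*Uniform orders.* Colour each pair $i<i'$ by the relative order, in all layers, of the variables of copies $i$ and $i'$. Ramsey's theorem gives a large set $I$ of copies with the following property. In each layer, for $i,i'\in I$, whether $x^i$ precedes $y^{i'}$ depends only on $x$, $y$ and the sign of $i-i'$.

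Fix every copy outside $I$ to a satisfying assignment. Remove its queries by multiplying their matrices into neighbouring matrices of the same layer.

*Uniform matrices.* By the pigeonhole principle, there is a large $I'\subseteq I\setminus\{\min I,\max I\}$ such that, in each layer, the matrices of $x^i$ do not depend on $i\in I'$. Fix the copies in $I\setminus I'$ to satisfying assignments, keeping their queries.

*Fixed nodes between the layers.* Let $\Sigma$ be the set of satisfying assignments of $f$. For each element of $\Sigma^{I'}$ choose an accepting path. Colour the element by the nodes $z_0,\dots,z_d$ of this path at the boundaries of the layers. Take a monochromatic line, with its set $J\subseteq I'$ and its colour $(z_0,\dots,z_d)$.

For an arbitrary assignment $\alpha$ to the variables of $f$, let $\alpha^*$ give $\alpha$ to every copy in $J$ and the fixed satisfying assignments to the other copies. Put $f_j(\alpha)=1$ if layer $j$ has a path from $z_{j-1}$ to $z_j$ consistent with $\alpha^*$.

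If $f(\alpha)=1$, then all $f_j(\alpha)=1$ by the choice of the line. Conversely, if all $f_j(\alpha)=1$, then the paths concatenate, so $\alpha^*$ is accepted and $f(\alpha)=1$. Thus $f=f_1\wedge\dots\wedge f_d$.

*The width of $f_j$.* Let $<$ denote the order of layer $j$. Order the variables of $f$ as they appear in any one copy from $I$. Let $Q$ be a nonempty proper prefix of this order. Let $x$ be its last variable and $y$ the first variable outside it.

For $i\in I$, call $u^i$ *left* if $u\in Q$, and *right* otherwise. Let $E$ be the longest initial segment of the layer that consists of left variables. If $x^{i'}<y^i$ for all $i,i'\in I$, then $E$ contains all left variables. In that case the product of the matrices over $E$ determines the subfunction of $f_j$.

Otherwise, after reversing $I$ if necessary, $y^i<x^{i'}<y^{i'}$ for all $i<i'$. The first right variable is then $y^{\min I}$. Let
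$$R=\{u\in Q:\ y^i<u^{i'}\text{ for all }i<i'\},\qquad R^i=\{u^i:u\in R\}.$$
Then $x\in R$. All copies of the variables in $Q\setminus R$ lie in $E$, and so does $R^{\min I}$. For $i>\min I$, the set $R^i$ lies between $y^{i^-}$ and $y^i$, where $i^-$ is the predecessor of $i$ in $I$.

We claim that $R^i$ is an interval of the layer for every $i\in I'$. Suppose that $u^i<v^l<x^i$ with $u\in R$.

* If $v^l$ is left, then it is not in $E$, so $v\in R$ and $l>\min I$. Since $v^l$ lies between $y^{i^-}$ and $y^i$, we get $l=i$.
* If $v^l$ is right, then $y^l\le v^l<y^i$, so $l<i$. Let $i^+$ be the successor of $i$ in $I$. The uniformity of the order gives $u^{i^+}<v^l<y^i<u^{i^+}$, which is impossible.

This proves the claim. Consequently, the values of $\alpha$ on $Q$ affect the layer only through the product over $E$ and the products over the intervals $R^i$, $i\in J$. The latter products are all equal, by the choice of $I'$.

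So two Boolean $w\times w$ matrices determine the subfunction, and there are at most $2^{2w^2}$ subfunctions. Proposition 1 gives the required OBDD for $f_j$. $\blacksquare$
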